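\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bd}{\mathbf{d}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{The sum of weighted triangles in random graphs\\ with arbitrary degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sum of weighted triangles of a network counts each triangle with weight $1/(d_id_jd_k)$, where $d_i,d_j,d_k$ are the degrees of its vertices. It was proposed as a way to separate latent geometry from the effect of heterogeneous degrees. We prove that no degree sequence can make this statistic large. In the uniform random graph with any given degrees, its mean is at most $2$ and it satisfies one explicit Poisson-type tail bound. This yields a test of the fixed-degree null model that is valid at every network size and needs neither estimation nor simulation. The worst-case probability of exceeding $t$ is $\exp(-(8+o(1))t\log t)$. The mean is at most $1/6+o(1)$ unless boundedly many vertices can cover all edges, and the statistic itself is at most $1/6+o_P(1)$ whenever the average degree diverges. The constant $1/6$ is sharp. Finally, we find the asymptotic distribution under a Lindeberg-type condition that covers every degree distribution with finite mean. The limit is infinitely divisible and has no Gaussian part.
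\end{abstract}

\section{Introduction}

A summary statistic of a network is informative only when we know what values it takes in the absence of structure. Degrees in real networks often range over several orders of magnitude, so the usual benchmark is a graph chosen uniformly among those with the observed degrees. The edges of this random graph are dependent, and no general formula is available even for the probability of a single edge. In practice, null distributions are simulated afresh for each data set \cite{FLNU18}.

Triangles illustrate the difficulty. The average clustering coefficient \cite{WS98} is commonly read as evidence of latent geometry, but the degrees alone can force it to be close to one. For this reason Michielan, Litvak and Stegehuis \cite{MLS22} proposed the sum of weighted triangles, in which each triangle is divided by the product of its three degrees. The same sum is the numerator of the spectral transitivity of \cite{BBS22}, and related statistics are studied in \cite{MS25}.

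Two earlier results suggest that the null behavior of this sum depends very little on the degrees. For the Chung--Lu model with Pareto weights, \cite{MLS22} bounds the mean by $1/6$ after replacing the degrees by the latent weights, and argues that the sum grows linearly in geometric models. That paper leaves open the design of tests for a single network of finite size. Yuan and Zhao \cite{YZ23} treat the statistic with its actual degrees. They prove asymptotic normality when the edges are independent and all edge probabilities are of order $n^{-\alpha}$, $0<\alpha<1$. In their rank-one case the asymptotic variance depends on the model only through the expected average degree.

For graphs with given degrees, triangle counts are understood under restrictions such as bounded degrees \cite{B80} or a power law with exponent in $(2,3)$ \cite{GHSS20}. The general estimates of subgraph probabilities in \cite{M81,GO23,LMT25} also restrict the largest degrees. Results for essentially arbitrary degree sequences exist for the giant component \cite{JPRR18} and the diameter \cite{AC25}. We are not aware of one that calibrates a measure of clustering.

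In this paper we bound the null distribution of the sum of weighted triangles for \emph{every} degree sequence. Our first theorem is a finite-sample inequality with explicit constants. It shows, for instance, that a value of at least $3.5$ is significant at the $5\%$ level in any network. For the fixed-degree null model, this answers the question in \cite{MLS22}. We then determine the exact worst-case tail exponent and prove that $1/6$ is the sharp universal asymptotic bound. Lastly, we derive the limit law in a range that includes sparse scale-free networks.

The proofs use McKay's switching method \cite{M81}, but the universal bounds do not rest on approximating edge probabilities. We instead move an edge from one vertex to a vertex of larger degree, in the spirit of the degree switchings of \cite{LW24}. This compares closed walks with open walks, whose total probability is one. The constant $1/6$ comes from an exact form of the structural disassortativity described in \cite{PN03}: the random walk on the graph tends to reverse the order of the degrees, and an order-reversing map has at most one fixed point. Here we use the notion of a stochastically monotone chain \cite{D68}. The passage from switching inequalities to tail bounds follows the pattern of \cite{C07,CGJ18}.

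Section 2 defines the model and states the results. Section 3 contains the proofs.

\medskip
\noindent
{\bf Notation:} We write $[n]=\{1,\dots,n\}$, $[0]=\emptyset$, $x_+=\max\{x,0\}$ and $(x)_k=x(x-1)\cdots(x-k+1)$. The indicator of an event $E$ is $I[E]$, and $\Rightarrow$ denotes convergence in distribution. The letter $C$ stands for an absolute constant whose value may change from line to line. For a matrix $R$ and a set $S$ of columns, $R(a,S)=\sum_{b\in S}R(a,b)$. The pair $\{x,y\}$ is written $xy$. The set consisting of a vertex $y$ and its neighbors is $N[y]$.

\section{Main results}

All graphs are simple and undirected. Isolated vertices play no role, so we delete them and label the other vertices in order of decreasing degree. Thus a \textit{degree sequence} is a vector $\bd=(d_1,\dots,d_n)$ with $d_1\ge\dots\ge d_n\ge1$ that is realized by at least one graph on $[n]$. We put
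\[
M=\sum_{i}d_i,\qquad \bar d=\frac Mn,\qquad \vol(S)=\sum_{i\in S}d_i .
\]

\begin{Definition}
Let $\G(\bd)$ be the set of graphs on $[n]$ in which vertex $i$ has degree $d_i$. The uniform random graph with degree sequence $\bd$ is a uniformly chosen element $G$ of $\G(\bd)$. A random graph on a fixed vertex set is called degree-determined if any two graphs in which each vertex has the same degree are equally likely.
\end{Definition}

Degree-determined random graphs are exactly the mixtures of uniform ones. Examples are the Erd\H{o}s--R\'enyi graph and the generalized random graph, or $\beta$-model \cite{BDM06,CDS11}. The latter has independent edges with probabilities $w_iw_j/(1+w_iw_j)$, and the weights may be arbitrary or random.

Let $A$ be the adjacency matrix of $G$, and let $P(i,j)=A_{ij}/d_i$ be the transition matrix of the simple random walk. The \textit{weight} of a triangle $\{i,j,k\}$ is $1/(d_id_jd_k)$, and the sum of weighted triangles is
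\[
\T=\sum_{i<j<k}\frac{A_{ij}A_{jk}A_{ki}}{d_id_jd_k}=\frac16\tr(P^3).
\]
Unless stated otherwise, $G$ is the uniform random graph with degree sequence $\bd$.

\subsection{A bound for every degree sequence}

\begin{Theorem}\label{thm1}
For every degree sequence, $\E[\T]\le2$ and
\[
\PP(\T\ge1+t)\le\left(\frac{e^{t-1}}{t^{t}}\right)^{4},\qquad t\ge1 .
\]
\end{Theorem}

There is no assumption on the size, the density or the largest degree. Conditioning on the degrees gives a $p$-value at once.

\begin{Corollary}\label{cortest}
Let $p(x)=1$ for $x\le2$ and $p(x)=e^{4(x-2)}(x-1)^{-4(x-1)}$ for $x>2$. For every degree-determined random graph and every $\alpha\in(0,1)$,
\[
\PP\big(p(\T)\le\alpha\big)\le\alpha .
\]
\end{Corollary}

For example, $p(3.5)<0.05$, $p(4)<0.01$ and $p(10)<10^{-20}$. A graph with $\ell$ triangles among vertices of degree at most $K$ has $\T\ge\ell/K^3$. The test is therefore consistent against every alternative with a diverging number of triangles on vertices of bounded degree.

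The average clustering coefficient admits no such universal threshold. The sequence $(n-1,n-1,2,\dots,2)$ has a single realization, whose average clustering coefficient tends to one, while $\T\to0$.

The bound in Theorem \ref{thm1} has the correct order $t\log t$ in the exponent. The next theorem gives the exact constant.

\begin{Theorem}\label{thm2}
As $t\to\infty$,
\[
\sup_{n,\,\bd}\ \PP(\T\ge t)=\exp\big(-(8+o(1))\,t\log t\big).
\]
\end{Theorem}

\subsection{The sharp constant}

A vertex cover is a set of vertices that meets every edge. Let $\kappa=\kappa(\bd)$ be the smallest size of a vertex cover of any graph in $\G(\bd)$. Each vertex covers at most $d_1$ edges, so
\begin{equation}\label{kappa}
\kappa\ge\frac{M}{2d_1}\ge\frac{\bar d}{2}.
\end{equation}
In particular, $\kappa\to\infty$ whenever $d_1=o(M)$.

\begin{Theorem}\label{thm3}
There is an absolute constant $C$ such that, for every degree sequence,
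\[
\E[\T]\le\frac16+C\kappa^{-1/20},\qquad
\E\left[\Big(\T-\frac16\Big)_+\right]\le C\,\bar d^{\,-1/20}.
\]
\end{Theorem}

The constant $1/6$ cannot be lowered. The complete graph has $\T=n(n-2)/(6(n-1)^2)$, and by Theorem \ref{thm4} below, $\T\to1/6$ in probability for random $d$-regular graphs with $d\to\infty$ and $d=o(n)$. Hence $1/6$ is the exact asymptotic threshold for networks of diverging average degree. For each $\delta>0$, the test that rejects when $\T>1/6+\delta$ has level tending to zero, however uneven the degrees are.

The exponent $1/20$ has not been optimized. We do not know whether $\E[\T]\le1/6$ holds for every degree sequence with no error term.

The Chung--Lu model in \cite{MLS22} and the rank-one model in \cite{YZ23} are not degree-determined in general. For them, the idea behind Theorem \ref{thm3} gives a universal bound on the mean, and hence a finite-sample test by Markov's inequality. Both models correspond to $f(x)=\min\{x,1\}$ in the following statement.

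\begin{Proposition}\label{propCL}
Let $f:(0,\infty)\to(0,1]$ be such that $s\mapsto\log f(e^s)$ is concave, and let $w_1,\dots,w_n>0$ be arbitrary. If the edges are independent with probabilities $f(w_iw_j)$, then $\E[\T]\le9/16$.
\end{Proposition}

\subsection{The asymptotic distribution}

Now let $\bd=\bd(n)$ with $n\to\infty$, and write $\T_n$ for $\T$. We assume that
\begin{equation}\label{lind}
\frac1M\sum_i d_i\,I\big[d_i>\epsilon\sqrt M\big]\to0\qquad\text{for every }\epsilon>0 .
\end{equation}
This allows degrees far above $\sqrt M$, as long as those vertices carry a vanishing share of the edges. Define
\[
Z_n=\sum_{i,j,k\in[n]}\frac{\xi_{ijk}}{d_id_jd_k},
\]
where the $\xi_{ijk}$ are independent Poisson variables with means $(d_i)_2(d_j)_2(d_k)_2/(6M^3)$.

\begin{Theorem}\label{thm4}
Under (\ref{lind}), the L\'evy distance between the laws of $\T_n$ and $Z_n$ tends to zero, and $\E[\T_n^k]-\E[Z_n^k]\to0$ for every $k\ge1$. In particular,
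\[
\E[\T_n]=\frac16\Big(1-\frac1{\bar d}\Big)^3+o(1),\qquad
Var(\T_n)=\frac16\bigg(\frac1M\sum_i\Big(1-\frac1{d_i}\Big)\bigg)^3+o(1).
\]
\end{Theorem}

Thus the limiting mean depends on the degrees only through their average.

\begin{Corollary}\label{corlim}
Suppose that the degree of a uniformly chosen vertex converges in distribution to $D$ and that $\bar d\to\E[D]<\infty$. Put $\rho_a=a(a-1)\PP(D=a)/\E[D]$. Then
\[
\T_n\Rightarrow\sum_{a,b,c\ge2}\frac{\xi_{abc}}{abc},
\]
where the $\xi_{abc}$ are independent Poisson variables with means $\rho_a\rho_b\rho_c/6$.
\end{Corollary}

The corollary covers every power law with exponent $\tau>2$. The limit has an atom at zero if and only if $\E[D^2]<\infty$, so its nature changes at $\tau=3$, although the scale of $\T_n$ does not. If $\PP(D\ge2)>0$, the limit has unbounded support. The second bound of Theorem \ref{thm3} therefore cannot hold with $\kappa$ in place of $\bar d$.

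\section{Proof of main results}

A \textit{switch} replaces two disjoint edges $ab$, $ce$ by two non-edges $ac$, $be$. It preserves the degrees, and its inverse is again a switch. For $F:\G(\bd)\to[0,\infty)$, let $F^*(G)$ be the maximum of $F$ over $G$ and the graphs obtained from $G$ by one switch. Iterates of this operation are written $F^{**}$ and $F^{***}$. For a fixed family $\cS$ of triples of vertices, $\T^{\cS}$ denotes the total weight of the triangles of $G$ that belong to $\cS$.

We begin with some lemmas. Theorem \ref{thm1} needs only the first three.

\begin{Lemma}\label{lemdet}
The following hold in every graph.
\begin{enumerate}
\item[(a)] The triangles with at least two vertices in a set $H$ have total weight at most $\frac12\sum_{x\in H}1/d_x$.
\item[(b)] The triangles containing a given edge have total weight at most $1/8$. Those among them with a vertex of degree greater than $K$ have total weight at most $1/(2K)$. Those with all three degrees at least $K$ have total weight at most $1/K^2$.
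\end{enumerate}
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{lemdet}.}
By the Cauchy--Schwarz inequality, the weight in (a) is at most
\[
\frac12\sum_z\frac1{d_z}\bigg(\sum_{x\in H}\frac{A_{zx}}{d_x}\bigg)^2
\le\frac12\sum_z\sum_{x\in H}\frac{A_{zx}}{d_x^2}=\frac12\sum_{x\in H}\frac1{d_x}.
\]
For (b), let the edge be $yz$ with $d_y\le d_z$. It lies in at most $d_y-1$ triangles $\{x,y,z\}$, and every vertex of a triangle has degree at least $2$. In the three cases $d_xd_z$ is at least $2d_y$, $2K$ and $K^2$, respectively. Since $(d_y-1)/(2d_y^2)\le1/8$, the bounds follow. \qed

\begin{Lemma}\label{lemmove}
Let $u,z,y$ be distinct vertices with $d_u\ge d_z$. Let $\Gamma$ be a set of pairs that contains neither $zy$ nor any pair $uw$ with $w\ne z$, and put $A_\Gamma=\prod_{ij\in\Gamma}A_{ij}$. For every $F\ge0$,
\begin{align}
\frac1{d_z}\E[A_\Gamma A_{zy}(1-A_{uy})F]&\le\frac1{d_u}\E[A_\Gamma A_{uy}(1-A_{zy})F^*],\label{move1}\\
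\E[A_\Gamma A_{zy}F]&\le\E[A_\Gamma A_{uy}F^*].\label{move2}
\end{align}
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{lemmove}.}
Let $\mathcal A$ be the set of graphs in $\G(\bd)$ containing $\Gamma$ and $zy$ but not $uy$. Let $\mathcal B$ be the set of those containing $\Gamma$ and $uy$ but not $zy$. Let $a(G)$ count the vertices $w\notin\{u,z\}$ adjacent to $u$ but not to $z$, and let $b(G)$ count those adjacent to $z$ but not to $u$. Then $d_u-a=d_z-b\ge0$. On $\mathcal A\cup\mathcal B$ this gives $a\ge1$ and $b/a\le d_z/d_u$.

For $G\in\mathcal A$, each $w$ counted by $a(G)$ gives a switch $\{zy,uw\}\to\{uy,zw\}$. The switch preserves $\Gamma$, $a$ and $b$, and its result lies in $\mathcal B$. A graph $G'\in\mathcal B$ arises from at most $b(G')$ pairs $(G,w)$. Hence
\[
\sum_{G\in\mathcal A}F(G)=\sum_{(G,w)}\frac{F(G)}{a(G)}
\le\sum_{G'\in\mathcal B}\frac{b(G')}{a(G')}F^*(G')\le\frac{d_z}{d_u}\sum_{G'\in\mathcal B}F^*(G').
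\]
This is (\ref{move1}). Using $d_z\le d_u$ and adding the graphs that contain $\Gamma$, $zy$ and $uy$ to both sides gives (\ref{move2}). \qed

\begin{Lemma}\label{lemopen}
Let $u$ be a vertex and let $B$ be a set of vertices of degree at most $d_u$. Define
\[
W_u(B)=\sum_{z\in B}\sum_{x,y}\frac{A_{zy}A_{yx}A_{xz}}{d_zd_yd_x}\,I\big[u\notin N[y]\big].
\]
Then $\E[W_u(B)F]\le\E[P^3(u,B)F^*]$ for every $F\ge0$.
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{lemopen}.}
A term vanishes unless $u,x,y,z$ are distinct, and then the indicator equals $1-A_{uy}$. By (\ref{move1}) with $\Gamma=\{yx,xz\}$, the expectation of this term times $F$ is at most
\[
\frac{\E[A_{uy}A_{yx}A_{xz}F^*]}{d_ud_yd_x}=\E[P(u,y)P(y,x)P(x,z)F^*].
\]
Now sum over $x,y$ and $z\in B$. \qed

\medskip
The next lemma is the exact form of disassortativity. For $F=1$, it says that pairing high degrees with low degrees is always at least as likely as pairing high with high and low with low.

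\begin{Lemma}\label{lemdis}
Let $u,v,j,k$ be distinct vertices with $d_u\ge d_v$ and $d_j\ge d_k$. If $F>0$ satisfies $F^*\le e^\gamma F$, then
\[
\E[A_{uj}A_{vk}F]\le e^{3\gamma}\,\E[A_{uk}A_{vj}F].
\]
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{lemdis}.}
Classify the graphs according to which of the pairs $uj,uk,vj,vk$ are edges. Graphs with all four contribute equally to the two expectations. Graphs with only $uj,vk$ correspond bijectively, by one switch, to graphs with only $uk,vj$. It remains to treat graphs with exactly three of the pairs. Let $\G_{xy}$ be the set of graphs in which $xy$ is the only missing pair, and let $\Sigma_{xy}=\sum_{G\in\G_{xy}}F(G)$. We need
\begin{equation}\label{three}
\Sigma_{uk}+\Sigma_{vj}\le e^{3\gamma}(\Sigma_{uj}+\Sigma_{vk}).
\end{equation}

Let $a(G)$ count the vertices $w\notin\{u,v,j,k\}$ adjacent to $u$ but not to $v$, and let $b(G)$ count those adjacent to $v$ but not to $u$. Put $\delta=d_u-d_v$ and fix $x\in\{j,k\}$. For $G\in\G_{ux}$ we have $a(G)=b(G)+1+\delta\ge1$. Each $w$ counted by $a(G)$ gives a switch $\{vx,uw\}\to\{ux,vw\}$ to a graph $G'\in\G_{vx}$ with $b(G')=b(G)+1$. Every $G'\in\G_{vx}$ is reached by exactly $b(G')$ such switches. Give each switch the mass $1/a(G)=1/(b(G')+\delta)$. Then the total mass leaving $G$ is $1$, and the total mass entering $G'$ is
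\[
\rho(G')=\frac{b(G')}{b(G')+\delta}\in[0,1],
\]
read as $0$ when $b(G')=0$.

Exchange the roles of $(u,v)$ and $(j,k)$. This gives switches from $\G_{vj}$ to $\G_{vk}$ with outgoing mass $1$ and incoming mass $\rho'\in[0,1]$. They change no edge between $\{u,v\}$ and $[n]\setminus\{u,v,j,k\}$, so they preserve $\rho$. A switch changes $F$ by a factor in $[e^{-\gamma},e^\gamma]$. Therefore
\[
\Sigma_{uk}\le e^\gamma\sum_{\G_{vk}}\rho F,\qquad
\Sigma_{vj}\le e^\gamma\sum_{\G_{vk}}\rho'F,\qquad
\Sigma_{uj}\ge e^{-\gamma}\sum_{\G_{vj}}\rho F\ge e^{-2\gamma}\sum_{\G_{vk}}\rho\rho'F.
\]
Since $\rho+\rho'\le1+\rho\rho'$, (\ref{three}) follows. \qed

\medskip
For $L\ge1$, an \textit{$L$-cell} is a nonempty interval $U\subset[n]$ of vertices with a common degree $d_U$, such that $\max\{|U|,d_U\}\ge L$. We write $P(U,S)=|U|^{-1}\sum_{u\in U}P(u,S)$.

\begin{Lemma}\label{lemconc}
Let $U,V$ be disjoint $L$-cells with $U$ preceding $V$, and let $S=[c]$ for some $c\le n$. For $0<\eta\le1$,
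\[
\PP\big(P(U,S)-P(V,S)\ge\eta\big)\le2\exp(-L\eta^2/48).
\]
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{lemconc}.}
Let $X=P(U,S)-P(V,S)$. The identity $p-q=p(1-q)-(1-p)q$ gives
\[
\vol(U)\vol(V)\,X=\sum_{u\in U,\,v\in V}\ \sum_{j\in S,\,k\notin S}(A_{uj}A_{vk}-A_{uk}A_{vj}).
\]
A switch replaces one neighbor of each of four vertices, so it changes $X$ by at most $4/L$. For $0\le\lambda\le L/24$, the function $F=e^{\lambda X}$ thus satisfies $F^*\le e^\gamma F$ with $\gamma=4\lambda/L\le1/6$. Multiply the last display by $F$ and take expectations.

By Lemma \ref{lemdis}, the terms with $u,v,j,k$ distinct contribute at most $(e^{3\gamma}-1)\vol(U)\vol(V)\E[F]$. In the other terms we drop the negative product, and $A_{uj}A_{vk}$ vanishes unless $j=v$ or $k=u$. The products with $j=v$ sum to at most
\[
\sum_{u\in U,\,v\in V}A_{uv}d_v\le\min\{|U|,d_U\}\vol(V),
\]
because $d_V\le d_U$.

The products with $k=u$ are $A_{uj}A_{uv}$ with $j<u<v$. Their sum is at most $d_U\vol(V)$. Also $d_j\ge d_u$, so (\ref{move2}) with $\Gamma=\{uj\}$ gives $\E[A_{uj}A_{uv}F]\le e^\gamma\E[A_{uj}A_{jv}F]$, and $\sum_{u,v,j}A_{uj}A_{jv}\le|U|\vol(V)$. These products therefore contribute at most $e^\gamma\min\{|U|,d_U\}\vol(V)\E[F]$.

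Since $\min\{|U|,d_U\}\le\vol(U)/L$, we obtain
\[
\E[Xe^{\lambda X}]\le\Big(e^{3\gamma}-1+\frac{1+e^\gamma}{L}\Big)\E[e^{\lambda X}]\le\frac{24\lambda+3}{L}\,\E[e^{\lambda X}].
\]
Integration gives $\log\E[e^{\lambda X}]\le(12\lambda^2+3\lambda)/L$. Apply Markov's inequality with $\lambda=L\eta/24$. \qed

\begin{Lemma}\label{lemtrace}
Let $\eta\ge0$, and let $R$ be a stochastic matrix on $[s]$ such that
\begin{equation}\label{rev}
R(a,[c])\le R(b,[c])+\eta\qquad\text{for all }a<b\text{ and all }c .
\end{equation}
Let $J_1,\dots,J_q$ be consecutive intervals that partition $[s]$, and let $a_g\in J_g$. Then
\[
\sum_{g=1}^qR^3(a_g,J_g)\le1+6q\eta .
\]
In particular, $\tr(R^3)\le1$ if $\eta=0$.
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{lemtrace}.}
Define a stochastic matrix $Q$ by $Q(a,[c])=\max_{b\le a}R(b,[c])$. This quantity is nondecreasing in $a$ and lies within $\eta$ of $R(a,[c])$. Every monotone function $\phi:[s]\to[0,1]$ has the form $\text{const}\pm\sum_c\beta_cI[\,\cdot\le c]$ with $\beta_c\ge0$ and $\sum_c\beta_c\le1$. Hence $Q\phi$ is monotone in the opposite direction, and $\|(R-Q)\phi\|_\infty\le\eta$. The identity
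\[
R^3-Q^3=R^2(R-Q)+R(R-Q)Q+(R-Q)Q^2
\]
now gives $|R^3(a,[c])-Q^3(a,[c])|\le3\eta$. So $R^3(a_g,J_g)\le Q^3(a_g,J_g)+6\eta$.

Let $c_g=\max J_g$. Since $Q^3(a,[c])$ is nondecreasing in $a$,
\[
Q^3(a_g,J_g)\le Q^3(a_g,[c_g])-Q^3(a_{g-1},[c_{g-1}]),
\]
where the last term is $0$ for $g=1$. The sum over $g$ telescopes to $Q^3(a_q,[s])=1$. \qed

\begin{Lemma}\label{lemsmall}
Let $\T(B)$ be the total weight of the triangles that meet a set $B$.
\begin{enumerate}
\item[(a)] For every $B$, $\E[\T(B)]\le3\vol(B)/\kappa$.
\item[(b)] Always $\T\le\kappa^2$ and $\T(\{i:d_i>\kappa^4\})\le2/\kappa$.
\item[(c)] If $0<K\le\bar d/8$, then $\E[\T(\{i:d_i<K\})]\le10K/\bar d$.
\end{enumerate}
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{lemsmall}.}
(a) Fix $z\in B$. It lies in at most $d_z^2/2$ triangles $\{x,y,z\}$. Those with $\max\{d_x,d_y\}>\kappa/4$ have total weight at most $2d_z/\kappa$.

Suppose that $d_x,d_y\le\kappa/4$ and that the triangle is present. Then $|N[x]\cup N[y]|\le\kappa/2$. At least $\kappa/2$ edges avoid this set, since otherwise $G$ would have a vertex cover with fewer than $\kappa$ vertices. Each such edge $ab$, in each orientation, gives a switch $\{xy,ab\}\to\{xa,yb\}$. The resulting graph contains $zx$ and $zy$, and it arises in at most $d_xd_y$ ways. Thus
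\[
\kappa\,\E[A_{zx}A_{zy}A_{xy}]\le d_xd_y\,\E[A_{zx}A_{zy}].
\]
These triangles have total expected weight at most $d_z/(2\kappa)$. Summing over $z$ proves (a).

(b) Let $Y$ be a vertex cover of size $\kappa$ of some graph in $\G(\bd)$. Then $\vol(Y)\ge\vol(Y^c)$, and every vertex outside $Y$ has degree at most $\kappa$. In any graph of $\G(\bd)$, the number of edges inside $Y$ minus the number inside $Y^c$ equals $(\vol(Y)-\vol(Y^c))/2\ge0$. So at most $\kappa^2/2$ edges lie inside $Y^c$, and
\[
\sum_{x<y}\frac{A_{xy}}{d_xd_y}\le\kappa+\frac{\kappa^2}2\le2\kappa^2 .
\]
The eigenvalues of $P$ lie in $[-1,1]$, so $6\T\le\tr(P^2)\le4\kappa^2$. At most $\kappa$ vertices have degree above $\kappa^4$, and the triangles at each of them have total weight at most $2\kappa^2/\kappa^4$.

(c) Let $B=\{i:d_i<K\}$ and $\pi_i=d_i/M$. Then $\pi(B)\le K/\bar d\le1/8$, and $\pi P=\pi$ in every realization. Call $y$ heavy if $\pi(N[y])>3/4$. In that case the degrees of the subgraph induced by $N[y]$ sum to more than $M/2$. Hence $d_y(d_y+1)>M/2$, which gives $d_y^2>M/4$. The triangles $\{x,y,z\}$ with $z\in B$ and both $x$ and $y$ heavy therefore have total weight at most $\sum_{z\in B}(d_z/2)(4/M)=2\pi(B)$.

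If $y$ is not heavy, the vertices outside $B\cup N[y]$ have $\pi$-measure at least $1/8$. So the remaining triangles that meet $B$ have total weight at most $8\sum_{u\notin B}\pi_uW_u(B)$. By Lemma \ref{lemopen}, the expectation of this sum is at most $8\,\E[\sum_u\pi_uP^3(u,B)]=8\pi(B)$. \qed

\subsection{Proof of Theorem \ref{thm1}}

We prove a slightly more general tail bound. Let $\cS$ be a family of triples and let $\theta>0$. Suppose that, in every graph of $\G(\bd)$, the triangles of $\cS$ through any one edge have total weight at most $1/(2\theta)$. We claim that
\begin{equation}\label{gentail}
\PP(\T^{\cS}\ge1+t)\le\left(\frac{e^{t-1}}{t^t}\right)^{\theta},\qquad t\ge1 .
\end{equation}
By Lemma \ref{lemdet}(b), the family of all triples is admissible with $\theta=4$.

Put $d_{n+1}=0$, and let $r\ge0$ be the smallest integer with $d_{r+1}\le r/2+1$. If $r=0$, there are no triangles. Otherwise let $H=[r]$ and $B=[n]\setminus H$. Write $\T^{\cS}=\T_H+\T_B$, where $\T_H$ and $\T_B$ are the contributions of the triangles with at least two vertices in $H$ and in $B$, respectively. By minimality, $d_r>r/2$. So Lemma \ref{lemdet}(a) gives $\T_H\le1$.

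If $y,z\in B$ are adjacent, then $y$ has at most $d_y-1\le r/2$ neighbors in $H$. Hence at least $r/2$ vertices of $H$ lie outside $N[y]$. Each triangle counted by $\T_B$ has at least two orderings $(z,y,x)$ with $y,z\in B$. It follows that
\[
\T_B\le\frac1r\sum_{u\in H}W_u(B).
\]
Lemma \ref{lemopen} and $P^3(u,B)\le1$ now give
\begin{equation}\label{bias}
\E[\T_BF]\le\E[F^*]\qquad\text{for every }F\ge0 .
\end{equation}
Taking $F=1$ shows that $\E[\T]\le2$.

A switch adds two edges, so it increases $\T_B$ by at most $1/\theta$. Let $m(\lambda)=\E[e^{\lambda\T_B}]$ for $\lambda\ge0$. Then (\ref{bias}) with $F=e^{\lambda\T_B}$ gives $m'(\lambda)\le e^{\lambda/\theta}m(\lambda)$, and so $\log m(\lambda)\le\theta(e^{\lambda/\theta}-1)$. Markov's inequality with $\lambda=\theta\log t$ yields $\PP(\T_B\ge t)\le(e^{t-1}/t^t)^\theta$. This proves (\ref{gentail}). \qed

\subsection{Proof of Theorem \ref{thm2}}

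In a uniform $2$-regular graph, $8\T$ is the number of triangles. It converges to a Poisson variable with mean $1/6$, by \cite{B80} or by Corollary \ref{corlim}. The supremum is therefore at least the probability that this variable is at least $\lceil8t\rceil$, which is $\exp(-(8+o(1))t\log t)$.

For the upper bound, fix an integer $K\ge10$. Write $\T=\T_{\le K}+\T_{>K}$, where $\T_{\le K}$ counts the triangles whose degrees are all at most $K$. By Lemma \ref{lemdet}(b) and (\ref{gentail}) with $\theta=K$,
\begin{equation}\label{large}
\PP(\T_{>K}\ge9t/K)\le\exp\big(-(9+o(1))t\log t\big),
\end{equation}
uniformly in $\bd$.

Condition on the edges that meet a vertex of degree greater than $K$. The rest of the graph, $G'$, is uniform given its degrees, which are at most $K$. Let $M'$ be their sum. Suppose that $\T_{\le K}\ge t$, and put $k=\lceil8t\rceil$. Take an inclusion-minimal set $E_0$ of edges that contains an edge of every triangle of $G'$. Lemma \ref{lemdet}(b) gives $|E_0|\ge k$. By minimality, each edge of $E_0$ lies in a triangle whose other two edges are outside $E_0$. So $G'$ has the following property: there are $k$ distinct paths of length two whose ends are joined by $k$ distinct edges, none of which belongs to any of the paths.

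We bound the probability of this property in the configuration model, in which the $M'$ half-edges are matched uniformly. A path of length two is specified by two half-edges at its middle vertex. Hence there are at most $(KM')^k/k!$ choices of $k$ paths. Reveal the partners of the chosen half-edges, leaving $M_0\ge M'-4k$ half-edges unmatched. The closing edges require $M_0\ge2k$, and their half-edges can be chosen in at most $K^{2k}$ ways. Each choice is realized with conditional probability $1/\prod_{i=1}^k(M_0-2i+1)$.

If $M'\ge12k$, each factor of this product is at least $M'/2$. Otherwise the product is at least $k!\ge(k/e)^k$. In both cases it is at least $(M'/(12e))^k$. The property thus has probability at most $(12eK^3)^k/k!$.

Conditioned on being simple, the configuration model is uniform. For realizable sequences with degrees at most $K$, it is simple with probability at least some $c_K>0$ \cite{B80,J09}. Therefore
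\[
\PP(\T_{\le K}\ge t)\le\frac{(12eK^3)^k}{c_K\,k!}=\exp\big(-(8+o(1))t\log t\big),
\]
uniformly in $\bd$. Apply this with $(1-9/K)t$ in place of $t$, add (\ref{large}), and let $K\to\infty$ after $t\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm3}}

By Theorem \ref{thm1}, we may assume that $\kappa$ is large for the first bound and that $\bar d$ is large for the second. By (\ref{kappa}), $\kappa$ is large in both cases. Set
\[
\epsilon=\kappa^{-1/20},\qquad\eta=\kappa^{-1/8},\qquad L=\kappa^{3/10}.
\]

{\bf (a) Cells and groups.}
For each integer $k\le\kappa^4$, consider the vertices of degree $k$. If there are at least $L$ of them, they form one cell. If there are fewer than $L$ and $k\ge L$, each forms a one-point cell. All these sets are $L$-cells. List them in order as $U_1,\dots,U_s$, where $s\le\kappa^5$. A vertex in no cell either has degree above $\kappa^4$ or belongs to a fixed set of volume at most $L^3$. If there is no cell, Lemma \ref{lemsmall}(a) and (b) already prove the theorem.

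Group the cells according to the value of $\lfloor\epsilon^{-1}\log d_{U_a}\rfloor$. This partitions $[s]$ into consecutive intervals $J_1,\dots,J_q$, with $q\le1+4\epsilon^{-1}\log\kappa$. Let $a_g=\min J_g$, and say that a vertex is in group $g$ if it lies in $U_a$ for some $a\in J_g$. Then
\begin{equation}\label{ratio}
d_z\le d_u\le e^\epsilon d_z\qquad\text{for $z$ in group $g$ and }u\in U_{a_g}.
\end{equation}

Let $\cS$ consist of the triples whose vertices all lie in cells, with one exclusion. Whenever $U_{a_g}=\{u\}$ is a one-point cell, we omit the triples containing both $u$ and another vertex $z$ of group $g$. For a given $g$, the omitted triangles have total weight at most
\[
\sum_{x}\ \sum_{z\text{ in group }g}\frac{A_{ux}A_{xz}}{d_ud_xd_z}\le\frac{e^\epsilon}{d_u}\le\frac3L .
\]
Together with Lemma \ref{lemsmall}(a) and (b), this gives
\begin{equation}\label{discard}
\E[\T-\T^{\cS}]\le\frac{3L^3}{\kappa}+\frac2\kappa+\frac{3q}L\le C\epsilon .
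\end{equation}

{\bf (b) The walk on cells.}
Partition $[n]$ into consecutive intervals $I_1,\dots,I_s$ with $U_a\subset I_a$. Define a random stochastic matrix and a random variable by
\[
R(a,b)=P(U_a,I_b),\qquad\Pi=\sum_{g=1}^qR^3(a_g,J_g).
\]
By Lemma \ref{lemconc}, condition (\ref{rev}) fails with probability at most $2s^3\exp(-\kappa^{1/20}/48)$. Hence Lemma \ref{lemtrace} gives
\begin{equation}\label{Pi}
\PP(\Pi>1+6q\eta)\le C\kappa^{-10}.
\end{equation}
Moreover, $\Pi\le q\le\kappa$ always.

\medskip
{\bf (c) Splitting a triangle into three edges.}
Fix an ordering $(z,y,x)$ of a triple in $\cS$, with $z$ in group $g$. Write $U(y)$ and $U(x)$ for the cells containing $y$ and $x$. Choose $u\in U_{a_g}$, $y'\in U(y)$ and $x'\in U(x)$, in this order, by the following rule. From a one-point cell, take its only vertex. From any other cell, take any vertex different from $x,y,z$ and from the earlier choices. At least a fraction $(1-5/L)^3$ of all triples $(u,y',x')$ obey this rule. By the definition of $\cS$, either $u=z$ or $u\notin\{x,y,z\}$.

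For every $F\ge0$,
\begin{align*}
\E[A_{zy}A_{yx}A_{xz}F]&\le\E[A_{uy}A_{yx}A_{xz}F^*]\\
&\le\E[A_{uy}A_{y'x}A_{xz}F^{**}]\le\E[A_{uy}A_{y'x}A_{x'z}F^{***}].
\end{align*}
Indeed, each step is trivial when the new vertex equals the old one. Otherwise the new vertex has at least the degree of the old one and lies on none of the three current edges, so (\ref{move2}) applies with $\Gamma$ equal to the other two edges.

Average over the allowed $(u,y',x')$, divide by $d_zd_yd_x$, and use (\ref{ratio}). This gives
\[
\frac{\E[A_{zy}A_{yx}A_{xz}F]}{d_zd_yd_x}\le\frac{e^\epsilon}{(1-5/L)^3}\,
\E\big[P(U_{a_g},y)\,P(U(y),x)\,P(U(x),z)\,F^{***}\big].
\]
The sum of the product of the three transition probabilities, over $y,x$ in cells and $z$ in group $g$, is at most $R^3(a_g,J_g)$. Summing also over $g$ yields
\[
6\,\E[\T^{\cS}F]\le\frac{e^\epsilon}{(1-5/L)^3}\,\E[\Pi F^{***}].
\]
Put
\[
\mu=\frac{e^\epsilon(1+6q\eta)}{6(1-5/L)^3},\qquad\text{so that}\qquad\frac16\le\mu\le\frac16+C\epsilon .
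\]
By (\ref{Pi}), every $F$ with $0\le F\le\kappa^2$ satisfies
\begin{equation}\label{master}
\E[\T^{\cS}F]\le\mu\,\E[F^{***}]+C\kappa^{-7}.
\end{equation}

{\bf (d) The two bounds.}
The first bound follows from (\ref{master}) with $F=1$ and (\ref{discard}).

For the second, let $K=\bar d^{\,1/2}\le\bar d/8$. Let $\T'\le\T^{\cS}$ be the total weight of the triangles in $\cS$ whose degrees are all at least $K$, and take $F=(\T'-\mu)_+$. Lemma \ref{lemsmall}(b) gives $F\le\kappa^2$. By Lemma \ref{lemdet}(b), a switch increases $\T'$ by at most $2/K^2$, so $F^{***}\le F+6/K^2$. Then (\ref{master}) implies
\[
\E[F^2]=\E[(\T'-\mu)F]\le\frac{6\mu}{K^2}+C\kappa^{-7}.
\]
Combining this with (\ref{discard}) and Lemma \ref{lemsmall}(c), we get
\[
\E\left[\Big(\T-\frac16\Big)_+\right]\le\Big(\mu-\frac16\Big)+\E[F]+\E[\T-\T']\le C\epsilon+\frac CK+\frac{10K}{\bar d}.
\]
By (\ref{kappa}), the right-hand side is at most $C\bar d^{\,-1/20}$. \qed

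\subsection{Proof of Proposition \ref{propCL}}

Order the weights so that $w_1\ge\dots\ge w_n$. Put $p_{ij}=f(w_iw_j)$, including for $i=j$, and $\mu_i=\sum_{j=1}^np_{ij}$. Concavity gives $p_{uj}p_{vk}\le p_{uk}p_{vj}$ for $u<v$ and $j<k$. Summing over $j\le c<k$ shows that $R(i,j)=p_{ij}/\mu_i$ satisfies (\ref{rev}) with $\eta=0$. Thus $\tr(R^3)\le1$.

Given that $\{i,j,k\}$ is a triangle, its three degrees are independent. The degree of $i$ is $2+X$, where $X$ is a sum of independent Bernoulli variables with mean $m\ge\mu_i-3$. For $m>0$,
\[
\E\Big[\frac1{2+X}\Big]=\int_0^1t\,\E[t^X]\,dt\le\int_0^1te^{-m(1-t)}dt=\frac{m-1+e^{-m}}{m^2}\le\frac3{2(m+3)}.
\]
The last inequality holds because $m^2-4m+6-(2m+6)e^{-m}$ is convex on $[0,\infty)$ and vanishes at $0$ together with its derivative. The final bound also holds for $m=0$, and it is at most $3/(2\mu_i)$. Hence $\E[\T]\le(3/2)^3\tr(R^3)/6\le9/16$. \qed

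\subsection{Proof of Theorem \ref{thm4}}

We use the following known estimate, which goes back to \cite{M81}.

\begin{Proposition}[{\cite[Corollary 5]{GO23}}]\label{propGO}
Consider uniform random graphs whose degree sequences satisfy $d_1^2=o(M)$. Let $\Gamma$ be a graph on $[n]$ with a bounded number $\ell$ of edges and with degrees $f_1,\dots,f_n$. Then, uniformly in $\Gamma$,
\[
\PP(\Gamma\subset G)=(1+o(1))\,M^{-\ell}\prod_i(d_i)_{f_i}.
\]
\end{Proposition}

{\bf (a) Removing the large degrees.}
By (\ref{lind}), we can choose $\epsilon_n\to0$ so slowly that $H=\{i:d_i>\epsilon_n\sqrt M\}$ satisfies $\vol(H)=o(\epsilon_n^2M)$. By Lemma \ref{lemdet}(a), the triangles with at least two vertices in $H$ have total weight at most $\vol(H)/(2\epsilon_n^2M)=o(1)$.

Condition on the edges that meet $H$. The remaining graph $G'$ is uniform given its degrees $d_i'\le d_i$, where $d_i'=0$ for $i\in H$. We have
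\begin{equation}\label{dprime}
\sum_i(d_i-d_i')\le2\vol(H)=o(M),\qquad\max_id_i'\le\epsilon_n\sqrt M .
\end{equation}
So Proposition \ref{propGO} applies to $G'$. All estimates below are uniform in the conditioning. A pair $yz$ outside $H$ is an edge with conditional probability at most $(1+o(1))d_yd_z/M$. Hence the triangles with exactly one vertex in $H$ have conditional expected weight at most $(1+o(1))\sum_{x\in H}d_x/(2M)=o(1)$.

Let $\T'$ be the total weight of the triangles of $G'$, still computed with the degrees $d_i$. We have shown that $\T_n-\T'\to0$ in probability.

\medskip
{\bf (b) The moments.}
Fix $k$ and expand $(\T')^k$ as a sum over $k$-tuples of triangles. These tuples fall into boundedly many isomorphism types. Consider a type whose union has $v$ vertices, $\ell$ edges and degrees $f_1,\dots,f_v\ge2$. The $i$-th vertex lies in at least $f_i/2$ of the $k$ triangles. By Proposition \ref{propGO}, this type contributes at most
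\[
(1+o(1))M^{-\ell}\prod_{i=1}^v\sum_{x\notin H}d_x^{f_i/2}
\le(1+o(1))M^{v-\ell}\prod_{i=1}^v(\sqrt M)^{f_i/2-1}=(1+o(1))M^{-(\ell-v)/2}
\]
to the conditional expectation. This tends to zero unless $\ell=v$. In that case every $f_i$ equals $2$, so any two of the triangles are equal or vertex-disjoint.

The surviving types correspond to set partitions $\mathcal P$ of $[k]$. For $r\ge1$, let
\[
c_r=\frac16\bigg(\sum_i\frac{(d_i)_2}{Md_i^{\,r}}\bigg)^3,\qquad
c_r'=\frac16\bigg(\sum_i\frac{(d_i')_2}{Md_i^{\,r}}\bigg)^3 .
\]
The inner sum in $c_r'$ is at most $1$, and each of its terms is at most $M^{-1/2}$. Dropping the requirement that the vertices be distinct therefore costs $o(1)$. So the partition $\mathcal P$ contributes $\prod_{b\in\mathcal P}c'_{|b|}+o(1)$.

Since $0\le(d_i)_2-(d_i')_2\le2d_i(d_i-d_i')$, (\ref{dprime}) gives $c_r'=c_r+o(1)$. The number $c_r$ is the $r$-th cumulant of $Z_n$. Hence
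\[
\E[(\T')^k]=\sum_{\mathcal P}\prod_{b\in\mathcal P}c_{|b|}+o(1)=\E[Z_n^k]+o(1).
\]

{\bf (c) Convergence.}
We have $0\le c_r\le1/6$. So every subsequence has a further subsequence along which all the $c_r$ converge. The limiting moments are bounded by those of a Poisson variable with mean $1/6$, and hence determine a unique law. Along this subsequence $Z_n$, $\T'$ and $\T_n$ all converge to that law. This proves the statement on the L\'evy distance. By Theorem \ref{thm1}, every power of $\T_n$ is uniformly integrable, so the moments of $\T_n$ converge as well. The formulas for the mean and variance are those for $c_1$ and $c_2$. \qed

\subsection{Proof of Corollary \ref{corlim}}

The hypotheses imply that the degree of a uniformly chosen vertex is uniformly integrable. Since $M\ge n\to\infty$, condition (\ref{lind}) holds. Moreover,
\[
c_r\to\frac16\bigg(\frac{\E[(D-1)D^{1-r}]}{\E[D]}\bigg)^3=\sum_{a,b,c\ge2}\frac{\rho_a\rho_b\rho_c}{6\,(abc)^r}.
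\]
The series in the corollary has finite mean, and these limits are its cumulants. The result follows from part (c) of the preceding proof. \qed

\end{document}
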